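\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Cr}{\overline{\mathcal{C}}}
\newcommand{\Ccs}{\overline{\mathcal{C}}_{\mathsf{cs}}}

\begin{document}

\title{Sort and stack: A short proof of the approximate capacity of the
bidirectional Gaussian relay network with two or more pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairs of single-antenna users that exchange messages through one
full-duplex relay, with no direct links, are considered. Sezgin,
Avestimehr, Khajehnejad and Hassibi showed that for two pairs and Gaussian
channels a restricted cut-set bound is achievable to within 2 bits/sec/Hz
per user, and hence the cut-set bound to within 3. A short proof of this
theorem is given, with no case analysis on the channel gains. The messages
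are split into streams, and each hop serves the streams in the order of
their weakest links. Every initial segment of this order is controlled by a
single cut, so that one power recursion per hop suffices. The same ordering
gives the capacity region of the linear shift deterministic network. The
proof applies to any number of pairs, and its gap to the cut-set bound is
2 bits/sec/Hz per user for two pairs and 2.06 in general. The smaller
two-pair gap of Yuan, Xin, Liew and Li is not recovered.
\end{abstract}

\section{Introduction}
Relaying \cite{Meulen,CoverGamal} and two-way communication \cite{Shannon}
are among the oldest subjects of network information theory. They meet in
the bidirectional relay channel, where two users reach each other only
through a third node. Each user knows its own message, so the relay needs
to learn only the sum of the two codewords, and lattice codes allow it to
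do so \cite{Wilson}. In \cite{Nam} this approach is shown to come within
$1/2$ bit per real dimension of capacity.

\subsection{System under investigation}
When several pairs share the relay, their sums interfere. In \cite{SAKH},
Sezgin, Avestimehr, Khajehnejad and Hassibi determine the capacity region
of this network in the deterministic model of \cite{ADT}. Their main result
\cite[Theorem~2]{SAKH} concerns the full-duplex Gaussian network with two
pairs: if a rate tuple satisfies a restricted cut-set bound and its entries
are at least 2, then lowering each entry by 2 gives an achievable tuple.
The gap to the cut-set bound is therefore at most 3 bits. Their proof first
weakens the channels so that only three orderings of the gains remain on
each hop. It then derives rate constraints and verifies a power allocation
for each of the six cases. The deterministic result has a separate proof,
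by induction on the sum-rate.

In \cite{Yuan}, Yuan, Xin, Liew and Li reduce the two-pair gap to the
restricted bound to $1/2$ bit for real channels, which corresponds to
1 bit in the complex units used here. They retain the channel reduction and
the division into orderings, and add downlink schemes tailored to the
individual orderings. For arbitrarily many pairs, constant-gap results at
the equal-rate point of symmetric networks are given in \cite{Gunduz}.

\subsection{Main contributions}
We derive both theorems of \cite{SAKH} from one observation,
Lemma~\ref{lem:sort}: when the data streams are sorted by their weakest
link, the total rate of the first $k$ streams is bounded by a single cut.
This replaces the induction, the channel reduction and the six cases. In
addition, one code serves all uplink streams, and the interference at every
decoding step is exactly Gaussian. Achievability rests on two classical
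results only, the existence of good lattices for point-to-point Gaussian
noise and superposition coding. Both are also used in \cite{SAKH}.

The number of pairs plays no role in the argument, so we also obtain the
extension to more than two pairs that is left open in the conclusion of
\cite{SAKH}. We do not reach the two-pair constant of \cite{Yuan}.

Several ingredients are borrowed. The splitting of the messages, the
alignment of each pair at the relay, successive decoding and the superposed
downlink are those of \cite{SAKH}. Sorting by the weakest link is the
earliest-due-date rule of scheduling \cite{Jackson}, and orderings of
signal levels have been used for related deterministic networks, e.g., in
\cite{Zewail}. Scaling before lattice decoding is taken from
\cite{ErezZamir,Wilson,Nam} and is applied to two pairs in \cite{Yuan}. The
cancellation of decoded sums is developed in \cite{Nazer}. Finally,
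Lemma~\ref{lem:code} adapts the dithered Gaussian shaping of Campello,
Dadush and Ling \cite[Lemmas~2, 3 and 5]{CDL}, which builds on \cite{LB},
to two senders with equiprobable messages. We prove it in full.

Section~\ref{sec:det} contains the sorting lemma and the deterministic
result. Section~\ref{sec:trans} explains what changes in the presence of
noise, Section~\ref{sec:gauss} proves the Gaussian theorem, and
Section~\ref{sec:conc} concludes.

\section{Multi-pair bidirectional deterministic relay network}
\label{sec:det}

\subsection{System model}
There are $M$ pairs $(A_i,B_i)$ and one relay. User $u$ sends at rate $R_u$
to its partner $\bar u$. Its message crosses two links: the uplink from
$u$, of strength $a_u$, and the downlink to $\bar u$, of strength $b_u$.
The channels are fixed and known to all nodes. As usual, a tuple is
achievable if there are codes with rates arbitrarily close to it and
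arbitrarily small average error probability.

In the linear shift deterministic model, signals are columns of bits, and
$a_u,b_u$ are nonnegative integers. User $u$ can write on the lowest $a_u$
levels received by the relay, and bits on the same level add modulo 2. User
$\bar u$ reads the highest $b_u$ levels sent by the relay. The relay
listens for a fraction $\Delta_1$ of the time and transmits for a fraction
$\Delta_2$. In full-duplex mode $\Delta_1=\Delta_2=1$. In half-duplex mode
the schedule is fixed in advance and $\Delta_1+\Delta_2=1$.

Throughout the paper we describe one uplink block followed by one downlink
block. A full-duplex relay forwards each block while it receives the next.
Then $J$ rounds take $J+1$ blocks, and the loss in rate vanishes as $J$
grows.

\subsection{Cut-set upper-bound and an example}
A \emph{cut} is a nonempty set $S$ of users with at most one member in each
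pair. Write $R(S)=\sum_{u\in S}R_u$. The cut-set bound \cite{CoverThomas},
applied once to the links out of $S$ and once to the links into the
partners of $S$, gives
\begin{equation}\label{eq:det}
R(S)\le\min\Big\{\Delta_1\max_{u\in S}a_u,\ \Delta_2\max_{u\in S}b_u\Big\}
\qquad\text{for every cut }S.
\end{equation}

In the first example of \cite{SAKH}, the users $A_1,B_1,A_2,B_2$ have
uplink strengths $3,2,2,1$ and rates $2,1,1,1$. The XOR of pair~2 has to be
formed on the lowest level, the XOR of pair~1 on one of the lowest two, and
the remaining bit of $A_1$ on one of the lowest three. Serving the most
constrained item first fits them all. We show that this rule never fails.

\subsection{Capacity region}
\begin{theorem}[{\cite[Theorem~1 and Corollary~1]{SAKH}}]\label{thm:det}
For every $M$, in full-duplex mode or in half-duplex mode with a fixed
schedule, the capacity region of the deterministic network is given by
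\eqref{eq:det}. It is achieved by giving different pairs disjoint bit
positions at the relay, which permutes the received bits and forwards them.
\end{theorem}

Given nonnegative target rates $r_u$, name the users so that
$r_{A_i}\ge r_{B_i}$. Split the traffic of pair $i$ into two
\emph{streams}, each identified with its set of senders:
\[
\text{the common stream }\{A_i,B_i\}\text{ of rate }r_{B_i},\qquad
\text{the private stream }\{A_i\}\text{ of rate }r_{A_i}-r_{B_i}.
\]
Discard streams of rate zero. Each sender of a stream has a submessage of
the stream's rate for its partner, and the rates of the streams containing
$u$ add up to $r_u$.

For $\gamma=a$ or $\gamma=b$, let $\gamma(U)=\min_{u\in U}\gamma_u$. To
\emph{sort by $\gamma$} is to list the streams as $U_1,\dots,U_K$ with
$\gamma(U_1)\le\dots\le\gamma(U_K)$. For such a list, let $\rho_k$ be the
rate of $U_k$, let $s_k=\rho_1+\dots+\rho_k$ with $s_0=0$, and let $m_k$ be
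the number of pairs that appear in $U_1,\dots,U_k$.

\begin{lemma}\label{lem:sort}
Sort the streams by $\gamma$. For each $k$ there is a cut $S$ of $m_k$
users, all with $r_u>0$, such that
\[
s_k\le r(S)\qquad\text{and}\qquad\max_{u\in S}\gamma_u\le\gamma(U_k).
\]
\end{lemma}
\begin{IEEEproof}
For each pair that appears in $U_1,\dots,U_k$, let $U$ be its stream with
the fewest senders among these. Put into $S$ one user $u\in U$ with
$\gamma_u=\gamma(U)\le\gamma(U_k)$. The streams of a pair are nested, so
$u$ belongs to all streams of its pair among $U_1,\dots,U_k$. Their total
rate, which is positive, is thus at most $r_u$. Now sum over the pairs.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:det}]
Let $r=R$ satisfy \eqref{eq:det}, and use the uplink
$\lceil n\Delta_1\rceil$ times. Sort by $a$ and hand out the received bit
positions level by level from the bottom, $\lfloor n\rho_k\rfloor$ of them
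to $U_k$. By Lemma~\ref{lem:sort} and \eqref{eq:det},
$ns_k\le n\Delta_1a(U_k)$. So $U_k$ lies within the lowest $a(U_k)$ levels,
all its senders can write there, and the relay receives the XOR of their
bits.

Next use the downlink $\lceil n\Delta_2\rceil$ times, sort by $b$, and hand
out positions from the top. In the same way $U_k$ lies within the highest
$b(U_k)$ levels, which the partners of its senders can read. Each user
removes its own bits from the common stream. Let $n\to\infty$.
\end{IEEEproof}

\section{Transition to the Gaussian model}\label{sec:trans}
With noise, stacking levels becomes multiplying powers. A private stream of
rate $\rho$, placed on top of noise and interference of power $N$, raises
the total power to $2^\rho N$. A common stream raises it to
$2\cdot2^\rho N$. Hence each pair costs one bit more than in the
deterministic network. A second bit per pair pays for the fact that a
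Gaussian cut combines the strengths of its links, whereas
Lemma~\ref{lem:sort} sees only the largest. A cut contains one user from
each pair involved, so the cost is two bits per user. The next section
turns this count into a proof.

\section{Multi-pair bidirectional Gaussian relay network}\label{sec:gauss}
All nodes are now full-duplex, and they receive
\[
y_R=\sum_u h_{uR}x_u+z_R,\qquad y_u=h_{Ru}x_R+z_u.
\]
The gains are arbitrary complex numbers, the noises are independent
$\CN(0,1)$, and each node has average power at most $P$. Put
$a_u=|h_{uR}|^2P$, $b_u=|h_{R\bar u}|^2P$ and $C(x)=\log(1+x)$, with
logarithms to base 2. The cut-set upper-bound $\Ccs$ and the restricted
cut-set bound $\Cr$ consist of the nonnegative tuples that satisfy, for
every cut $S$,
\begin{align*}
\Ccs:\quad R(S)&\le\min\Big\{C\Big(\big(\textstyle\sum_{u\in S}\sqrt{a_u}\big)^2\Big),\
C\big(\textstyle\sum_{u\in S}b_u\big)\Big\},\\
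\Cr:\quad R(S)&\le\min\Big\{C\big(\textstyle\sum_{u\in S}a_u\big),\
C\big(\max_{u\in S}b_u\big)\Big\}.
\end{align*}
For $M=2$ these are the two regions defined in \cite{SAKH}.

\begin{theorem}\label{thm:main}
In the full-duplex Gaussian network with $M$ pairs, suppose that
(i) $(R_u)\in\Cr$, or that (ii) $M=2$ and $(R_u)\in\Ccs$. Then the rates
$r_u=(R_u-2)^+$ are achievable.
\end{theorem}

Theorem~2 of \cite{SAKH} is part (i) with $M=2$ and all $R_u\ge2$.

The proof uses only that, for every cut $S$,
\begin{equation}\label{eq:hyp}
R(S)\le\min\Big\{C\big(2^{|S|}\max_{u\in S}a_u\big),\
C\big(|S|\max_{u\in S}b_u\big)\Big\}.
\end{equation}
This holds under (i) because $m\le2^m$, and under (ii) because $m^2\le2^m$
for $m=1,2$. Form the streams for the rates $r_u$. On the cut of
Lemma~\ref{lem:sort} all $r_u$ are positive, so $r(S)=R(S)-2m_k$. Therefore
\begin{align}
2^{s_k}&\le4^{-m_k}\big(1+2^{m_k}a(U_k)\big)
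&&\text{when the streams are sorted by }a,\label{eq:up}\\
2^{s_k}&\le4^{-m_k}\big(1+m_k\,b(U_k)\big)
&&\text{when the streams are sorted by }b.\label{eq:down}
\end{align}
In particular $a(U)$ and $b(U)$ are positive for every stream $U$. Fix
$\epsilon>0$ with $3\epsilon$ below every stream rate. ``With high
probability'' (w.h.p.) means with probability tending to 1 as the block
length $n$ grows, over the noise and the random code, for fixed messages.

\subsection{Lattice coding}
We use the following result of Poltyrev \cite{Poltyrev}; see also
\cite{Loeliger}. For all $\sigma^2,\epsilon>0$ there are lattices
$\Lambda\subset\mathbb{C}^n=\mathbb{R}^{2n}$ whose Voronoi regions $\Omega$
satisfy
\begin{equation}\label{eq:lattice}
\operatorname{vol}(\Omega)=(2^\epsilon\pi e\sigma^2)^n,\qquad
\lim_{n\to\infty}\Pr\{\CN(0,\sigma^2I_n)\in\Omega\}=1.
\end{equation}
The next lemma, proved in the Appendix, turns them into a code for one
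stream with $c$ senders.

\begin{lemma}\label{lem:code}
Let $c\in\{1,2\}$, $N>0$ and $\rho>3\epsilon$, and define $p>0$ by
$N+cp=c\,2^\rho N$. There are $c$ independent random codebooks of
$\lceil2^{n(\rho-3\epsilon)}\rceil$ words, each codebook lying in a coset
of one lattice, with the following properties. Fix an index in each
codebook, and let $t$ be the sum of the $c$ selected words.
\begin{enumerate}
\item[(a)] Each selected word has the law $\CN(0,pI_n)$.
\item[(b)] If $z\sim\CN(0,NI_n)$ is independent of the codebooks, then a
decoder that knows the cosets recovers $t$ from $t+z$ w.h.p.
\item[(c)] W.h.p.\ each selected word occurs only once in its codebook.
\end{enumerate}
\end{lemma}

\subsection{Encoding at the nodes}
Sort the streams by $a$, let $c_k=|U_k|$, and set
\[
N_0=1,\qquad N_k=c_k2^{\rho_k}N_{k-1},\qquad p_k=(N_k-N_{k-1})/c_k.
\]
At most $m_k$ of the first $k$ streams are common, so \eqref{eq:up} gives
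\begin{equation}\label{eq:uppower}
p_1+\dots+p_k\le N_k-1\le2^{m_k}2^{s_k}-1<a(U_k).
\end{equation}
Independently for each $k$, give the senders of $U_k$ the codebooks of
Lemma~\ref{lem:code} with $(c,\rho,N,p)=(c_k,\rho_k,N_{k-1},p_k)$. The
submessage of $u\in U_k$ selects a word $x_{u,k}$, and user $u$ transmits
\[
x_u=h_{uR}^{-1}\sum_{k:\,u\in U_k}x_{u,k}.
\]
A user with no stream is silent. If $U_k$ is the last stream containing
$u$, then by \eqref{eq:uppower} the entries of $x_u$ have variance less
than $a(U_k)/|h_{uR}|^2\le P$.

\subsection{Uplink: Decoding at the relay}
The relay receives $z_R+t_1+\dots+t_K$, where $t_k=\sum_{u\in U_k}x_{u,k}$.
By Lemma~\ref{lem:code}(a), the vector $z_R+t_1+\dots+t_{k-1}$ has the law
$\CN(0,N_{k-1}I_n)$, and it is independent of the codebooks of $U_k$. By
Lemma~\ref{lem:code}(b) and the union bound, the relay can w.h.p.\ decode
and subtract $t_K,t_{K-1},\dots,t_1$ in turn.

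\subsection{Encoding at the relay}
Now sort the streams by $b$, and renumber their rates, words and sums
accordingly. As part of the code, give each point of the coset containing
$t_k$ an independent uniform \emph{label} from a set of size
$\lceil2^{n(\rho_k-\epsilon)}\rceil$. The relay encodes the label of each
$t_k$ with an independent Gaussian codebook of power $(Q_{k-1}-Q_k)P$ and
sends the sum of the $K$ codewords. Here $Q_0>\dots>Q_K$ are defined by
\begin{equation}\label{eq:Q}
Q_K=0,\qquad 1+b(U_k)Q_{k-1}=2^{\rho_k}\big(1+b(U_k)Q_k\big).
\end{equation}
Multiplying by $2^{s_{k-1}}/b(U_k)$ and using \eqref{eq:down} together with
$2^{s_{k-1}}\ge1$, we get
\[
2^{s_{k-1}}Q_{k-1}-2^{s_k}Q_k=\frac{2^{s_k}-2^{s_{k-1}}}{b(U_k)}
\le m_k4^{-m_k}.
\]
The left side telescopes. A pair has at most two streams, so
$m_k\ge\lceil k/2\rceil$, and $m4^{-m}$ decreases for $m\ge1$. Hence the
relay uses power $Q_0P$ with
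\[
Q_0\le2\sum_{m\ge1}m4^{-m}=\frac89<1.
\]

\subsection{Downlink: Decoding at the nodes}
By superposition coding \cite{Cover,Bergmans}, a receiver with
signal-to-noise ratio $\beta$ successively decodes the first $k$ labels
w.h.p., provided that for each $j\le k$ the rate of label $j$ is less than
\[
\log\frac{1+\beta Q_{j-1}}{1+\beta Q_j}.
\]
This expression increases with $\beta$, and by \eqref{eq:Q} it equals
$\rho_j$ at $\beta=b(U_j)$. If $u\in U_k$, then $\bar u$ has
$\beta=b_u\ge b(U_j)$ for all $j\le k$. So $\bar u$ obtains the label of
$t_k$.

User $\bar u$ also knows $t_k-x_{u,k}$, which is its own word or zero.
Adding this to each word in the codebook of $u$ gives one candidate for
$t_k$ per submessage. By Lemma~\ref{lem:code}(c), w.h.p.\ all wrong
submessages give candidates different from $t_k$. In that case the
probability that any of them carries the label of $t_k$ is at most
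$2^{n(\rho_k-3\epsilon)}2^{-n(\rho_k-\epsilon)}\to0$. Thus w.h.p.\ every
submessage reaches its destination.

Finally, each transmitted block has i.i.d.\ Gaussian entries of variance
less than $P$, so w.h.p.\ its energy is at most $nP$. Otherwise the node
stays silent and we count an error. The error probability averaged over the
random code tends to zero, so it does for some sequence of fixed codes.
User $u$ has rate at least $r_u-6\epsilon$, and $\epsilon$ is arbitrarily
small. This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\begin{coro}
In the full-duplex Gaussian network with any number of pairs, if
$(R_u)\in\Ccs$, then the rates $(R_u-2.06)^+$ are achievable.
\end{coro}
\begin{IEEEproof}
It suffices to verify \eqref{eq:hyp} for $R'_u=(R_u-0.06)^+$. Its right
side grows with $S$, so we may assume $R'_u>0$ on $S$. The downlink
inequality is immediate. With $m=|S|$ we have
$m^2\le3^{2m/3}\le2^{1.06m}$, and hence
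$2^{R'(S)}\le2^{-0.06m}(1+m^2\max_Sa_u)\le1+2^m\max_Sa_u$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
Sorting the streams by their weakest link reduces the analysis of each hop
to one cut per stream. This gives the capacity region of the deterministic
network and, after two power recursions, the approximate capacity theorem
of \cite{SAKH} for the full-duplex Gaussian network, with a gap per user
that is bounded independently of the number of pairs. Whether the constant
of \cite{Yuan} has an equally short proof is left open.

\appendix[Proof of Lemma~\ref{lem:code}]
Take $\Lambda$ from \eqref{eq:lattice} with $\sigma^2=2^{-\rho}p$. Let
$f(x)=(\pi p)^{-n}e^{-\|x\|^2/p}$ be the density of $\CN(0,pI_n)$. Then
$g(d)=\sum_{x\in d+\Lambda}f(x)$ is a probability density on $\Omega$. To
generate a codebook, draw a shift $d\in\Omega$ with density $g$. Given $d$,
draw the words independently from $d+\Lambda$, choosing $x$ with
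probability $f(x)/g(d)$.

(a) The translates of $\Omega$ tile the space, so a word has density
$g(d)\cdot f(x)/g(d)=f(x)$, where $d=x\bmod\Lambda$.

(b) The sum $t$ lies in a known coset of $\Lambda$ and has the law
$\CN(0,cpI_n)$. With $\alpha=cp/(N+cp)$, the vector $\alpha(t+z)-t$ is
white Gaussian with variance
\[
(1-\alpha)^2cp+\alpha^2N=\frac{cpN}{N+cp}=\sigma^2.
\]
By \eqref{eq:lattice}, the point of the coset nearest to $\alpha(t+z)$ is
w.h.p.\ $t$.

(c) Let $x$ be the selected word and $\tau=(2^\epsilon/(\pi ep))^n$. By (a)
and the law of large numbers, $f(x)\le\tau$ w.h.p. Given $d$ and such an
$x$, each other word equals $x$ with probability at most $\tau/g(d)$. Since
$\mathbb{E}[1/g(d)]=\operatorname{vol}(\Omega)$, the probability that
$f(x)\le\tau$ and $x$ is repeated is at most
\[
2^{n(\rho-3\epsilon)}\,\tau\operatorname{vol}(\Omega)=2^{-n\epsilon},
\]
which tends to zero.\hfill$\blacksquare$

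\end{document}
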